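# Publishing Naive Bayesian Classifiers for Partial Tuples: The Limits of Privacy without Accuracy Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The views behind a Naive Bayesian Classifier (NBC) can always be replaced by synthetic views that classify every complete tuple in the same way, yet have nearly uniform posteriors. We ask how much of this privacy remains if tuples with missing values must also keep their predictions. For views with positive counts and unchanged domains, we define the *gain* as the fraction of the largest log posterior odds that a publisher can remove.

With two classes the gain is still 1, by a linear-time transformation. With three classes it can be arbitrarily small. We then determine its order for a uniformly random NBC with a fixed number $k\ge3$ of classes and $n\to\infty$ attributes of $d$ values each. In probability, the gain is $(d+1)^{-(1+o(1))n}$ if $d<k$, and has order $n^{-1/(d-k+1)}$ if $d\ge k$. A gain of 1 takes $\Theta(\log n)$ values per attribute. In the same model with $d<k$, the predicted labels alone determine all the original frequencies up to an exponentially small error.

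## 1. INTRODUCTION

Mozafari and Zaniolo [12] showed that the publisher of an NBC need not choose between privacy and accuracy. Raising all counts to a small power and rebalancing them gives the views of a synthetic database. These views rank the classes as the original ones do, but barely move an attacker who starts from a uniform prior.

The attacker and the legitimate user are treated differently in that result. The attacker may know any subset of a victim's attributes, while the user is assumed to know all of them. In practice users also have incomplete records. An NBC handles these by omitting the factors of the missing attributes, which is one of the main reasons for using it [8].

**Missing values in a published NBC.** Consider a hospital table with five binary tests and a sensitive diagnosis. It has 96 patients, and all five tests have the counts in Figure 1.

| Diagnosis | Positive | Negative |
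|---|---|---|
| healthy | 1 | 31 |
| early | 16 | 16 |
| advanced | 31 | 1 |

*Figure 1: The counts for each of the five tests.*

On any nonempty set of tests, this NBC answers *healthy* if all are negative, *advanced* if all are positive, and *early* otherwise. If the rule has to be kept only for patients who took all five tests, the method of [12] brings all posterior odds as close to 1:1 as desired. Now suppose it must also be kept for patients who took fewer. We will prove that, however the hospital chooses its views, some test results for Alice give Bob odds above 100:1 between two diagnoses.

**Problem statement.** A trusted publisher holds the views of an NBC. It must release views over the same domains that give the same prediction on every tuple, complete or partial. How much safer than the originals can they be?

**Attack model.** Bob knows some of Alice's attributes and compares the class labels by their expected frequency among the matching rows, over the tables consistent with the views. We measure the largest ratio that he can obtain, following the amplification approach of [6, 12]. In Section 8 we also consider an attacker who sees only predicted labels.

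**Contributions.** We assume positive counts throughout.

1. For two classes, any amplification above 1 can be reached with no change of prediction.
2. For three classes, we give explicit NBCs on $n$ binary attributes for which at most a fraction $11/(3n)$ of the log-amplification can be removed.
3. For uniformly random NBCs with a fixed number of classes, we give upper and lower bounds on the removable fraction for every domain size. They match up to constants when $d\ge k$, and in the exponent when $d<k$.

The upper bounds apply to all replacement views, however they are computed. They rest on two facts. First, the predictions of a random NBC determine its log-odds, with high precision, up to one common factor. Second, one attribute in which a class is nearly a mixture of the others forces that factor to be nearly 1.

**Overview of the paper.** Sections 2 and 3 cover earlier work and notation. Section 4 states the main result and analyzes the example. Section 5 constructs safer views, and Sections 6 and 7 show that the rates cannot be improved. Section 8 treats reconstruction and finite tables, and Section 9 concludes.

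## 2. RELATED WORK

**Private NBCs.** The lossless publishing problem and the use of exponentiation come from [12], where equivalence is defined on complete tuples. Differentially private NBCs [15] protect individual rows by adding noise, which can change predictions. Cormode [5] showed that such classifiers can still predict sensitive values. We study amplification only.

**Equivalent classifiers.** Chan and Darwiche [4] find changes to the prior, or to one attribute, that leave a two-class NBC's decisions intact. Khosravi et al. [8] use the fact that many NBCs share their posteriors on complete tuples, and select one of them to handle missing values. Lowd and Meek [9] study what label queries reveal about linear classifiers. These works do not bound how far posteriors can be flattened.

**Temperature scaling.** Multiplying all log-odds by a constant is a standard calibration method [7]. Mattei and Loureiro [11] prove that it is the only linear scaler that preserves hard predictions. Their hypothesis concerns all logit vectors. Our Statement 7 uses only the finitely many inputs of one classifier, allows all its parameters to change, and gives an error bound.

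**Distorted beliefs.** The closest antecedent of our negative result is due to Chambers, Masatlioglu and Raymond [3]. They show that, with at least three states, a positive continuous distortion that commutes with conditioning is a weighted power. They also show that requiring distorted signal distributions to be normalized forces the exponent to be 1. Their distortion is one rule that acts on all distributions. Our publisher may tailor the release to one database and must preserve only labels. Exponents other than 1 then become possible, and we determine how far from 1 they can be. Definition 3 is an instance of the known convex-hull condition for posteriors to arise from some signal model [13, 1].

**Random subset sums.** Sums of random numbers are exponentially dense [10, 2]. Section 6.1 adapts the Fourier second-moment method of that literature.

To our knowledge, lossless publishing for partial tuples has not been studied before.

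## 3. NOTATIONS

There are $k$ classes and $n$ attributes, each with $d\ge2$ values. Let $P_c$ count the rows of class $c$, and let $N^i_{t,c}$ count those among them whose $i$-th attribute is $t$. We describe a *viewset* $V$ by its frequencies
$$\pi_c=P_c\Big/\sum_{c'}P_{c'},\qquad p_i(t|c)=N^i_{t,c}/P_c .$$
These are positive, and $\pi$ and each $p_i(\cdot|c)$ sum to 1. We allow real frequencies; Section 4 explains why this is harmless.

A *partial tuple* is an element $\tau$ of $\{1,\dots,d,*\}^n$, where $*$ means missing. Its scores are
$$X_{\tau,c}=\pi_c\prod_{i:\tau_i\ne *}p_i(\tau_i|c).$$
If the columns are permuted independently within each class, $X_{\tau,c}$ is the expected fraction of rows that match $\tau$ and have label $c$. The NBC predicts the class of largest score, and ties go to the larger label. The log-odds are
$$L^{ab}(\tau)=\log\frac{X_{\tau,a}}{X_{\tau,b}}=\ell_0^{ab}+\sum_{i=1}^n\ell_i^{ab}(\tau_i),$$
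where $\ell_0^{ab}=\log(\pi_a/\pi_b)$, $\ell_i^{ab}(t)=\log(p_i(t|a)/p_i(t|b))$ and $\ell_i^{ab}(*)=0$. Primes refer to a second viewset $V'$ over the same domains.

In a *random viewset*, $\pi$ and all the $p_i(\cdot|c)$ are independent and uniform on their simplices. Each attribute can be generated from independent standard exponentials $Y_{t,c}$ by
$$p(t|c)=Y_{t,c}/S_c,\qquad S_c=\sum_{t\le d}Y_{t,c}.\tag{1}$$

Throughout, $k$ is fixed, and *whp* means with probability tending to 1 as $n\to\infty$. The letters $C$ and $\kappa$ denote positive constants that depend only on $k$ and may change from line to line. The notation $\tilde O$ hides powers of $\log n$, and $e^{\pm x}$ denotes a number in $[e^{-x},e^x]$.

## 4. PRIVACY GAIN ON PARTIAL TUPLES

**DEFINITION 1 (AMPLIFICATION).** *The amplification $\rho(V)$ is given by $\log\rho(V)=\max_{a,b,\tau}L^{ab}(\tau)$.*

The safety condition of [12, Corollary 4] bounds the ratios $P_a/P_b$ and $N^i_{t,a}/N^i_{t,b}$. If the largest of them is $Q$, then $Q\le\rho(V)\le Q^{2n-1}$. So one measure can be brought arbitrarily close to 1 exactly when the other can.

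**DEFINITION 2 (AGREEMENT, GAIN).** *$V'$ agrees with $V$ if both predict the same class on every partial tuple. For $\rho(V)>1$, the gain of $V$ is*
$$\gamma(V)=1-\inf\left\{\frac{\log\rho(V')}{\log\rho(V)}:V'\text{ agrees with }V\right\}.$$

Restricting $V'$ to integer counts gives the same infimum. Multiplying $\pi'_c$ by $(1+\zeta)^c$ for small $\zeta>0$, and normalizing, removes all ties and keeps all rankings. Every sufficiently close rational viewset then has those rankings, and clearing denominators gives counts.

If agreement were required only on complete tuples, the gain would always be 1. The transformation of [12] amounts to
$$p'_i(t|c)=p_i(t|c)^s/Z_{i,c},\qquad \pi'_c\propto\pi_c^s\prod_iZ_{i,c},$$
with normalizers $Z_{i,c}$ and a small $s>0$. The normalizers cancel on a complete tuple. On a partial tuple, those of the missing attributes remain.

**STATEMENT 1 (MAIN RESULT).** *If $k=2$, every viewset with $\rho(V)>1$ has gain 1. If $k\ge3$ is fixed and $V$ is random, the following hold for every $\varepsilon\in(0,1)$.*

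*(a) If $d<k$, then whp*
$$n^{-4}(d+1)^{-n}\le\gamma(V)\le(d+1)^{-(1-\varepsilon)n}.$$

*(b) Let $d=d(n)\ge k$ and $r=d-k+1$. There is $M=M(k,\varepsilon)$ such that, for large $n$, with probability at least $1-\varepsilon$,*
$$M^{-1}n^{-1/r}\le\gamma(V)\le Mn^{-1/r}.$$

*(c) If $d\ge C\log n$, then $\gamma(V)=1$ whp. If $d\le\kappa\log n$, then $\gamma(V)\le1/2$ whp.*

The upper bounds use only the top prediction, while the viewsets constructed for the lower bounds keep the entire ranking. The statement therefore also holds for the ranking-based equivalence of [12], extended to partial tuples. Its proof is completed in Section 7.2.

We first treat the hospital example, which is the case $n=5$ of the following.

**STATEMENT 2.** *Let $V$ have $n\ge4$ attributes with values $0,1$ and three equally frequent classes, with $p_i(1|c)=2^{-n},\ 1/2,\ 1-2^{-n}$ for $c=1,2,3$. Then $\rho(V)<2^{n^2}$, and every agreeing $V'$ has $\rho(V')>2^{n^2-11n/3}$.*

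PROOF. Direct calculation gives $\rho(V)=(2^n-1)^n$. On nonempty tuples, $V$ predicts 1 if all known values are 0, predicts 3 if all are 1, and predicts 2 otherwise.

Write $u_i,v_i,w_i$ for $p'_i(1|1),p'_i(1|2),p'_i(1|3)$, and put
$$a_i=\log\frac{1-u_i}{1-v_i},\quad \alpha_i=\log\frac{v_i}{u_i},\quad A=\sum_ia_i,\quad B=\log\frac{\pi'_1}{\pi'_2}.$$
Changing the $i$-th entry of the all-zero tuple changes the prediction from 1 to 2. Hence $u_i<v_i$, so $a_i,\alpha_i>0$, and also $a_i+\alpha_i\ge A+B$. The tuples with a single known zero give $B+a_j\ge0$ for all $j$, so $B\ge-A/n$. Thus
$$a_i+\alpha_i\ge(1-1/n)A.\tag{2}$$
Positivity of relative entropy gives $(1-u_i)a_i>u_i\alpha_i$, that is, $u_i<a_i/(a_i+\alpha_i)$. By (2), $\sum_iu_i<n/(n-1)$.

Exchange the two values and the classes 1 and 3. The same argument gives the analogue of (2) for $b_i=\log(w_i/v_i)$ and $\beta_i=\log((1-v_i)/(1-w_i))$, and gives $\sum_i(1-w_i)<n/(n-1)$. Therefore
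$$2\log\rho(V')\ge L'^{13}(0,\dots,0)+L'^{31}(1,\dots,1)=\sum_i(a_i+\alpha_i+b_i+\beta_i)\ge(n-1)\sum_i(a_i+b_i).$$

Let $z_i=u_i+1-w_i$. If $z_i\le3/4$, then $v_i(1-v_i)\le1/4$ and concavity give
$$a_i+b_i\ge\log(4(1-z_i))\ge(1-4z_i/3)\log4.$$
If $z_i>3/4$, the outer inequality is trivial. Summing and using $\sum_iz_i<2n/(n-1)$ proves the claim. □

## 5. CONSTRUCTING SAFER VIEWS

To keep the predictions on partial tuples, we rebalance with factors that depend on the value and not on the class.

**DEFINITION 3.** *An attribute $p$ admits the exponent $s>0$ if there are weights $w(t)>0$ with $\sum_tw(t)p(t|c)^s=1$ for every $c$.*

**LEMMA 3.** *If every attribute of $V$ admits $s$, some viewset $V'$ has $L'=sL$. It keeps all rankings, and so $\gamma(V)\ge1-s$.*

PROOF. Take $p'_i(t|c)=w_i(t)p_i(t|c)^s$ and $\pi'_c\propto\pi_c^s$. The weights cancel in every ratio of scores. □

### 5.1 Two classes

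> **Algorithm PartialTransform**$(V,\rho_0)$
>
> **Input:** a two-class viewset $V$ and a target $1<\rho_0<\rho(V)$.
>
> **Description:**
> 1. Set $s=\log\rho_0/\log\rho(V)$.
> 2. For all $i,t$, set $w_i(t)=\dfrac{p_i(t|1)-p_i(t|2)}{p_i(t|1)^s-p_i(t|2)^s}$, or $w_i(t)=1$ if the two frequencies are equal.
> 3. Divide each vector $w_i$ by $\sum_tw_i(t)p_i(t|1)^s$.
>
> **Return** $p'_i(t|c)=w_i(t)p_i(t|c)^s$ and $\pi'_c\propto\pi_c^s$.

*Figure 2: Sanitizing a two-class viewset.*

**STATEMENT 4.** *PartialTransform returns an agreeing viewset of amplification $\rho_0$, using $O(nd)$ arithmetic operations, logarithms and powers.*

PROOF. The weights are positive. After Line 2,
$$\sum_tw_i(t)\big(p_i(t|1)^s-p_i(t|2)^s\big)=\sum_t\big(p_i(t|1)-p_i(t|2)\big)=0.$$
So Line 3 normalizes both classes, and Lemma 3 applies. The maximum that defines $\rho(V)$ can be computed attribute by attribute. □

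### 5.2 More classes

We use Stiemke's lemma [14]: for finitely many real vectors $v_j$, either $\sum_jw_jv_j=0$ with all $w_j>0$, or some $y$ has $y\cdot v_j\ge0$ for all $j$, with at least one strict inequality.

Define the *separation* of an attribute as
$$\operatorname{sep}(p)=\min_{\|y\|_\infty=1}\ \sum_t\Big|\sum_cy_c\,p(t|c)\Big|.$$

**LEMMA 5.** *(i) If $0<x\le1/2$ and $\operatorname{sep}(p)>2k^2x$, then $p$ admits $1-x$.*

*(ii) For $d\ge k\ge2$ and $u>0$, a random attribute has $\Pr[\operatorname{sep}(p)\le u]\le(Cu)^{d-k+1}$.*

PROOF. (i) Suppose $1-x$ is not admitted. Apply Stiemke's lemma to the vectors $(p(t|c)^{1-x})_c$ and $(-1,\dots,-1)$. It gives $y$ with $\|y\|_\infty=1$, $\sum_cy_c\le0$, and $\sum_cy_cp(t|c)^{1-x}\ge0$ for all $t$.

For $0<v\le1$ we have $0\le v^{1-x}-v\le x\sqrt v\log(1/v)\le x$. Use this with $v=p(t|c)/q_t$, where $q_t=\sum_cp(t|c)$. It shows that $z_t=\sum_cy_cp(t|c)$ is at least $-kxq_t$. Since $\sum_tz_t\le0$ and $\sum_tq_t=k$, we get $\sum_t|z_t|\le2k^2x$, a contradiction.

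(ii) We may assume $u\le1/2$. Distances here are in $\ell_1$. If $\operatorname{sep}(p)\le u$, some column $p(\cdot|c)$ is within $u$ of the span of the others. Correcting the coordinate sum shows that it is within $2u$ of their affine hull, which has dimension at most $k-2$.

Condition on those other columns. The points of the hull with norm at most 2 can be covered by $(C/u)^{k-2}$ balls of radius $u$. A uniform point of the simplex lies in a given ball of radius $3u$ with probability at most $(6u)^{d-1}$, by comparing volumes in the first $d-1$ coordinates. The total is at most $k(C/u)^{k-2}(6u)^{d-1}$, which has the stated form. □

**LEMMA 6.** *A random attribute admits every $s>0$ with probability at least $1-Ce^{-\kappa d}$.*

PROOF. In (1), the following events fail with probability at most $Ce^{-\kappa d}$. All $S_c$ lie in $[d/2,2d]$. For each subset of $\{1,\dots,k-1\}$, some row $t$ has $Y_{t,c}/Y_{t,k}>4$ on the subset and $Y_{t,c}/Y_{t,k}<1/4$ on its complement.

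On these events the vectors $(p(t|c)^s-p(t|k)^s)_{c<k}$ meet every open orthant, for every $s>0$. By Stiemke's lemma, a combination of them with all weights positive vanishes. Rescale these weights. □

## 6. WHAT THE PREDICTIONS DETERMINE

We now show that a publisher can do almost nothing except multiply the log-odds by a constant. Section 8 needs this even when near-ties are exempt from agreement.

**DEFINITION 4.** *$V'$ is $\delta$-faithful to $V$ if it gives the same prediction on every partial tuple whose two largest scores under $V$ have ratio above $e^\delta$.*

**STATEMENT 7 (RIGIDITY).** *Let $V$ be random and $k\ge3$. Assume either*

*(i) $d\le\log^2n$ and $\delta=n^{-7}$, or*

*(ii) $d$ and $\varepsilon\in(0,1)$ are fixed and $(d+1)^{-(1-\varepsilon)n}\le\delta\le n^{-7}$.*

*Put $\eta=n^5\delta$. Then whp every $\delta$-faithful $V'$ has an $s>0$ such that*
$$\big|L'^{ab}(\tau)/s-L^{ab}(\tau)\big|\le\eta\qquad\text{for all }a,b,\tau.\tag{3}$$

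The proof has four steps. Step 1 shows that the tuples just above and just below a decision boundary have almost the same low-order statistics. Step 2 shows that they spread in all directions along the boundary. Step 3 deduces (3) for one pair of classes, and Step 4 makes $s$ common to all pairs.

**Basic estimates.** The variable $d\,p(t|c)$ satisfies $\Pr[d\,p<u]\le u$ and $\Pr[d\,p>u]\le e^{-u/2}$. So it and its logarithm have all moments bounded independently of $d$. By (1), the variables
$$Z_i^{ab}=\ell_i^{ab}(1)-\ell_i^{ab}(2)$$
have densities, and their joint law does not depend on $d$. Note that $2\log\rho(V)\ge\sum_i|Z_i^{12}|$. For $d\le\log^2n$, it follows that whp
$$\text{all frequencies are at least }n^{-2},\qquad 1\le\log\rho(V)=O(n\log n).\tag{4}$$
Also, $\ell_0^{ab}$ has the logistic density, which is at most 1, and is independent of the attributes.

**A test distribution.** Fix $a\ne b$. Write $D=L^{ab}$ and $\ell_i=\ell_i^{ab}$. In case (i) let $\theta=1/2$. In case (ii) choose a constant $\theta\in(0,1/2]$ with
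$$q:=\tfrac1{d+1}+2\theta<(d+1)^{-(1-\varepsilon)}.$$
Draw the entries of $\tau$ independently, with probabilities
$$\lambda_i(*)=\frac{1-\theta}{d+1},\qquad\lambda_i(t)=\frac{1-\theta}{d+1}+\frac\theta2\big(p_i(t|a)+p_i(t|b)\big).$$
We write $\langle\cdot\rangle$ for the average over $\tau$, $\|g\|=\langle g^2\rangle^{1/2}$, and $\mathbb E$ for the average over $V$.

When both $V$ and $\tau$ are random, each $\ell_i^{cc'}(\tau_i)$ has all moments bounded independently of $d$. This follows from the basic estimates and Cauchy–Schwarz.

Let $c\notin\{a,b\}$. By symmetry between $a$ and $c$, only the $p_i(\cdot|a)$ part of $\lambda_i$ contributes to the mean of $\ell_i^{ac}(\tau_i)$. The expected relative entropy between two independent uniform points of the simplex is $1-1/d$, so this mean is at least $\theta/4$. Define
$$G=\Big\{\tau:\ \sum_{i\ge1}\ell_i^{ac}(\tau_i)\ge\sqrt n\ \text{ for all }c\notin\{a,b\}\Big\}.$$
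Markov's inequality for high moments of independent sums gives
$$\mathbb E\langle1-1_G\rangle=n^{-\omega(1)}.\tag{5}$$

Fix a smooth probability density $K$ supported in $(1,2)$, and put
$$W_\pm=\delta^{-1}K(\pm D/\delta),\qquad\nu_\pm(f)=\langle fW_\pm1_G\rangle.$$
Under (4) and for large $n$, the two best classes on the supports of $\nu_\pm$ are $a$ and $b$, and $\delta<|D|<2\delta$ there. So every $\delta$-faithful $V'$ predicts $a$ on the support of $\nu_+$ and $b$ on that of $\nu_-$.

### 6.1 Step 1: The two sides of the boundary

Let $h=n^{-2/5}$ and
$$J(f)=\frac1{2\pi}\int_{-h}^h\langle fe^{\mathrm i\xi D}\rangle\,d\xi.$$
A *cylinder* is a product of at most two indicators $1[\tau_i=t]$. We claim that whp
$$|\nu_\pm(f)-J(f)|\le n^{-5}\qquad\text{for every cylinder }f.\tag{6}$$

Neither $G$ nor $\lambda$ depends on $\ell_0$, and the average of $W_\pm$ over $\ell_0$ is at most 1. By (5), dropping $1_G$ from $\nu_\pm(f)$ therefore causes an expected absolute error $n^{-\omega(1)}$.

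With $\hat K(\xi)=\int K(u)e^{-\mathrm i\xi u}du$, Fourier inversion gives
$$\langle fW_\pm\rangle=\frac1{2\pi}\int\hat K(\pm\delta\xi)\,\langle fe^{\mathrm i\xi D}\rangle\,d\xi.$$
Since $|\hat K(\pm\delta\xi)-1|\le2\delta|\xi|$, the part $|\xi|\le h$ is within $\delta$ of $J(f)$. Call the remaining part $H$, and put
$$\psi(\xi)=\mathbb E\Big|\sum_t\lambda_1(t)e^{\mathrm i\xi\ell_1(t)}\Big|^2,$$
where the sum includes $*$. Apply Plancherel's identity in the variable $\ell_0$, and then the independence of the attributes that $f$ does not involve. This gives
$$\mathbb E|H|^2\le\int_{|\xi|>h}|\hat K(\delta\xi)|^2\,\psi(\xi)^{n-2}\,d\xi.\tag{7}$$

Expand $1-\psi$ as a sum of nonnegative terms over pairs of values, and keep the pair $\{1,2\}$:
$$1-\psi(\xi)\ge\frac{\mathbb E[1-\cos(\xi Z_1^{ab})]}{2(d+1)^2}\ge\frac{\kappa\min(\xi^2,1)}{d^2}.$$
So $\psi^{n-2}=n^{-\omega(1)}$ uniformly on $|\xi|>h$. As $\int|\hat K(\delta\xi)|^2d\xi=O(1/\delta)$, the bound (7) is $n^{-\omega(1)}$ in case (i).

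In case (ii), $\ell_1(t)-\ell_1(t')$ has a density whenever $t\ne t'$. By the Riemann–Lebesgue lemma,
$$\lim_{|\xi|\to\infty}\psi(\xi)=\mathbb E\sum_t\lambda_1(t)^2\le\tfrac1{d+1}+\theta.$$
Hence $\psi\le q$ outside a fixed interval. That interval contributes $n^{-\omega(1)}$ to (7). Its complement contributes $O(q^n/\delta)$, which is exponentially small.

There are $O(n^2d^2)$ cylinders, so Markov's inequality proves (6).

### 6.2 Step 2: Spread along the boundary

Call $g$ *additive* if $g=\langle g\rangle+\sum_ig_i(\tau_i)$ with $\langle g_i\rangle=0$. Then $\|g\|^2=\langle g\rangle^2+\sum_i\|g_i\|^2$. We claim that whp every real additive $g$ that is uncorrelated with $D$ satisfies
$$\tfrac2n\|g\|^2\le J(g^2)\le\tfrac12\|g\|^2.\tag{8}$$

Write $D=\mu+\sum_iD_i$ with $D_i=\ell_i-\langle\ell_i\rangle$, and let $\sigma^2=\sum_i\|D_i\|^2$. The terms $\|D_i\|^2$ are independent and have bounded second moments. Their mean is bounded below, because
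$$\|D_i\|^2\ge\frac1{8(d+1)^2}\sum_{1\le t,t'\le d}\big(\ell_i(t)-\ell_i(t')\big)^2.$$
Symmetry between $a$ and $b$ gives $\mathbb E\langle\ell_i\rangle=0$, so $\mathbb E\mu^2=O(n)$. Thus whp $\sigma^2=\Theta(n)$ and $\mu^2\le\sigma^2\log\log n$. By (4), we also have $|D_i|=O(\log n)$. The rest of this step is deterministic.

Let $|\xi|\le h$ and $\chi_i=\langle e^{\mathrm i\xi D_i}\rangle$. Taylor expansion gives $\chi_i=\exp(-\xi^2\|D_i\|^2/2+\tilde O(h^3))$, and hence
$$\langle e^{\mathrm i\xi D}\rangle=e^{\mathrm i\xi\mu-\sigma^2\xi^2/2}\big(1+\tilde O(n^{-1/5})\big).$$
Put $m_i=\langle g_ie^{\mathrm i\xi D_i}\rangle/\chi_i$ and $v_i=\langle g_i^2e^{\mathrm i\xi D_i}\rangle/\chi_i$. Independence of the entries of $\tau$ gives the identity
$$\langle g^2e^{\mathrm i\xi D}\rangle=\langle e^{\mathrm i\xi D}\rangle\Big[\Big(\langle g\rangle+\sum_im_i\Big)^2+\sum_i(v_i-m_i^2)\Big].$$
Here
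$$m_i=\mathrm i\xi\langle g_iD_i\rangle+\tilde O(h^2)\|g_i\|,\qquad v_i=\big(1+\tilde O(h)\big)\|g_i\|^2.$$
Since $g$ is uncorrelated with $D$, we have $\sum_i\langle g_iD_i\rangle=0$, and so $|\sum_im_i|=\tilde O(h^2\sqrt n)\|g\|$. Also $\sum_i|m_i|^2=\tilde O(h^2)\|g\|^2$. The bracket therefore equals $(1+\tilde O(n^{-3/10}))\|g\|^2$.

Integrating, and using $\sigma h=\Theta(n^{1/10})$, we obtain
$$J(g^2)=\|g\|^2\left(\frac{e^{-\mu^2/2\sigma^2}}{\sigma\sqrt{2\pi}}+\tilde O(n^{-7/10})\right)$$
uniformly in $g$. The first term in parentheses is $\Omega((n\log n)^{-1/2})$ and $O(n^{-1/2})$. This proves (8).

### 6.3 Step 3: One pair of classes

Assume (4), (6) and (8), with $n$ large. The constant function shows that both $\nu_\pm$ have total mass in $[1/n,1]$. Hence
$$\Delta:=\nu_+(D)-\nu_-(D)\in[2\delta/n,\ 4\delta].$$

Let $V'$ be any $\delta$-faithful viewset. Decompose $D'=L'^{ab}$ as $D'=sD+g$, with $s$ real and $g$ additive and uncorrelated with $D$. As a combination of cylinders, $g$ has total absolute coefficient
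$$|\langle g\rangle|+\sum_{i,t}|g_i(t)|\le2(d+1)\sqrt{n+1}\,\|g\|\le n\|g\|.$$
So $\max|g|\le n\|g\|$, and $g^2$ is a combination of cylinders with total absolute coefficient at most $n^2\|g\|^2$. Now (6) and (8) give
$$|\nu_+(g)-\nu_-(g)|\le2n^{-4}\|g\|,\qquad\nu_+(g^2)\ge\|g\|^2/n.$$
The second inequality implies $\nu_+(|g|)\ge n^{-2}\|g\|$.

By faithfulness, $D'\ge0$ on the support of $\nu_+$ and $D'\le0$ on that of $\nu_-$. Therefore
$$n^{-2}\|g\|-2|s|\delta\ \le\ \nu_+(|D'|)\ \le\ \nu_+(D')-\nu_-(D')\ \le\ s\Delta+2n^{-4}\|g\|.\tag{9}$$
It follows that $\|g\|\le7n^2|s|\delta$.

If $s<0$, the right side of (9) is at most $|s|\delta(14n^{-2}-2n^{-1})<0$, which is impossible. If $s=0$, then $D'$ vanishes identically, and $V'$ could never predict the smaller of $a,b$. Thus $s=s_{ab}$ is positive, and
$$\max_\tau|L'^{ab}-s_{ab}L^{ab}|\le7n^3\delta\,s_{ab}.\tag{10}$$

### 6.4 Step 4: A common factor

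Whp (10) holds for all unordered pairs of classes. Let $s$ be the largest $s_{ab}$. For distinct $a,b,c$, both $L$ and $L'$ satisfy $L^{ab}+L^{bc}=L^{ac}$. So at every $\tau$,
$$\big|(s_{ab}-s_{ac})L^{ab}+(s_{bc}-s_{ac})L^{bc}\big|\le21n^3\delta s.$$
Evaluate the expression inside at $(*,\dots,*)$, and take its difference between $(1,*,\dots,*)$ and $(2,*,\dots,*)$. This bounds the image of $(s_{ab}-s_{ac},\,s_{bc}-s_{ac})$ under
$$\begin{pmatrix}\ell_0^{ab}&\ell_0^{bc}\\ Z_1^{ab}&Z_1^{bc}\end{pmatrix}.$$
The matrix is almost surely invertible, and its law depends on neither $n$ nor $d$. Whp its inverse has norm at most $\log n$.

Any two pairs of classes are linked through overlapping pairs. Hence $|s_{ab}-s|=\tilde O(n^3\delta)s$ for all $a,b$. By (4) and (10), the left side of (3) is $\tilde O(n^4\delta)$, which is at most $\eta$ for large $n$. This proves Statement 7. □

## 7. ATTRIBUTES THAT BLOCK SANITIZATION

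### 7.1 Mixtures fix the exponent

Suppose that, in one attribute, class $k$ is a mixture of the other classes. After all frequencies are raised to a power $s<1$, concavity puts class $k$ above that mixture at every value. No weights $w(t)$ can then give all classes the same total. We need a version of this argument that tolerates errors.

**DEFINITION 5 (BLOCKER).** *Let $R=R(k)$ be a constant large enough for Lemma 9. An attribute $p$ is an $x$-blocker if there is a probability vector $(y_c)_{c<k}$, with all $y_c\ge1/R$, such that for every $t$,*
$$p(t|k)=e^{\pm x}\sum_{c<k}y_cp(t|c),\qquad 2\le\frac{\max_{c<k}p(t|c)}{\min_{c<k}p(t|c)}\le R.$$

**LEMMA 8.** *If $V$ has an $x$-blocker and $V'$ satisfies (3), then $\min(|s-1|,1/2)\le C(x+\eta)$.*

PROOF. Consider the logarithm of the power mean,
$$F_t(s)=\frac1s\log\sum_{c<k}y_cp(t|c)^s.$$
Its derivative is $s^{-2}\mathrm{KL}(y^{(s)}\|y)\ge0$, where $y^{(s)}_c\propto y_cp(t|c)^s$. The derivative depends only on $s$, on $y$ and on the ratios of the $p(t|c)$. By Definition 5 and compactness, it is at least $\kappa$ for $s\in[1/2,2]$.

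Applying (3) to tuples with at most one known value gives $|\ell'^{ck}(t)/s-\ell^{ck}(t)|\le2\eta$ for this attribute. Consequently
$$\sum_{c<k}y_cp'(t|c)=p'(t|k)\exp\big(s\,(F_t(s)-F_t(1)+e_t)\big),\qquad|e_t|\le x+2\eta.$$
If $\kappa\min(|s-1|,1/2)>x+2\eta$, every exponent has the strict sign of $s-1$. This is impossible, since the left side and $p'(t|k)$ both sum to 1 over $t$. □

**LEMMA 9.** *Let $k\ge3$. If $d<k$, a random attribute is a $0$-blocker with probability at least $\kappa$. If $d\ge k$ and $0<x\le1$, it is an $x$-blocker with probability at least $(\kappa x)^{d-k+1}$.*

PROOF. Extend the array $Y$ in (1) to $\max(d,k-1)$ rows. Define a matrix $B$ with the same rows and with columns $c<k$. Its first two entries in row $t$ are $(10,1)$ for odd $t$ and $(1,10)$ for even $t$. For $c\ge3$, set $B_{t,c}=1+1[t=c]$.

The first $k-1$ rows of $B$ are linearly independent. Indeed, subtracting row 1 or row 2 turns each later row $t$ among them into the $t$-th unit vector, and the leading $2\times2$ block is invertible.

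For a small constant $\beta=\beta(k)$, impose two conditions:

1. $|Y_{t,c}-B_{t,c}|\le\beta$ for all $t$ and all $c<k$.
2. $|Y_{t,k}-\sum_{c<k}B_{t,c}|\le\beta$ for $t<k$.

By continuity, the equations $\sum_{c<k}z_cY_{t,c}=Y_{t,k}$, for $t<k$, have a unique solution, and it lies in $[1/2,2]^{k-1}$. Impose also:

3. $Y_{t,k}=e^{\pm x/2}\sum_{c<k}z_cY_{t,c}$ for $k\le t\le d$.

Then $S_k=e^{\pm x/2}\sum_{c<k}z_cS_c$. So the mixture condition of Definition 5 holds with $y_c\propto z_cS_c$.

For $c<k$, all $Y_{t,c}$ and $S_c/d$ lie between positive constants, which gives the bounds involving $R$. Over the first $d$ rows, the sums of the first two columns of $B$ have ratio in $[1,7/4]$. For small $\beta$, the ratio $p(t|1)/p(t|2)$ is therefore above 2 for odd $t$ and below $1/2$ for even $t$. Hence $p$ is an $x$-blocker.

Conditions 1 and 2 have probability at least $\kappa^d$. If $d<k$, Condition 3 is empty and we may take $x=0$. Otherwise its conditional probability is at least $(\kappa x)^{d-k+1}$. Since $d\le k(d-k+1)$, the factor $\kappa^d$ can be absorbed into this bound. □

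### 7.2 Proof of Statement 1

The case $k=2$ is Statement 4. Let $k\ge3$.

**Upper bounds.** Suppose that (4) and the conclusion of Statement 7 hold, and that $V$ has an $x$-blocker. Every $\delta$-faithful $V'$ then has $\log\rho(V')\ge s(1-\eta)\log\rho(V)$. Since $1-s\le2\min(|s-1|,1/2)$, Lemma 8 gives
$$\log\rho(V')\ge\big(1-C(x+\eta)\big)\log\rho(V).\tag{11}$$
In particular, $\gamma(V)\le C(x+\eta)$.

For (a), take $\delta=(d+1)^{-(1-\varepsilon/2)n}$. By Lemma 9 there is whp a $0$-blocker, so $\gamma(V)=O(n^5\delta)$.

For (b), we may assume $d\le\log^2n$, since otherwise $n^{-1/r}\ge1/2$ for large $n$. Take $\delta=n^{-7}$ and $x=M_0n^{-1/r}$, with $M_0$ a large constant. Then $\eta\le x$. If $x>1$, there is nothing to prove. Otherwise Lemma 9 bounds the probability of having no $x$-blocker by
$$\exp(-n(\kappa x)^r)\le\exp(-\kappa M_0).$$
Now apply (11).

For (c), take $\delta=n^{-7}$ and a constant $x$ so small that (11) gives $\gamma(V)\le1/2$. If $d$ is at most a sufficiently small multiple of $\log n$, the expected number of $x$-blockers tends to infinity. The attributes are independent, so one exists whp.

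**Lower bounds.** For (c), Lemma 6 shows that whp all attributes admit every exponent. Apply Lemma 3 and let $s\to0$.

For (b), let $x=n^{-1/r}/M$ with $M$ large. By Lemma 5, some attribute fails to admit $1-x$ with probability at most $n(Cx)^r\le C/M$. Otherwise Lemma 3 gives $\gamma(V)\ge x$.

For (a), let $u=(d+1)^{-n}/n$. The density bound on $\ell_0^{ab}$ and a union bound show that whp $|L^{ab}(\tau)|>u$ for all $\tau$ and all $a\ne b$. Put $x=u/n$, and replace the first attribute by
$$p'_1(t|c)=\frac{p_1(t|c)+x}{1+dx}.$$
Each log-odds changes by at most $x/\min p_1$. This is whp less than $u$, so all rankings are kept.

For $v>w>0$, the function $\log((v+x)/(w+x))$ has a negative derivative on $[0,1]$, and the replacement preserves the sign of every $\ell_1^{ab}(t)$. So each $\max_t\ell_1^{ab}(t)$ with $a\ne b$ falls by at least $\phi x$, where $\phi$ is almost surely positive and depends only on $p_1$. Hence $\log\rho$ falls by at least $\phi x$. The law of $\phi$ does not depend on $n$, so by (4), whp $\gamma(V)\ge x/n^2=n^{-4}(d+1)^{-n}$. □

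## 8. RECONSTRUCTION AND FINITE TABLES

### 8.1 Other forms of release

A publisher could avoid Definition 2 by releasing unnormalized scores, or by adding a dummy value to each domain. Suppose, however, that the release still determines the original prediction on every partial tuple. Bob can then choose *any* viewset over the original domains that makes those predictions. The next corollary says that his choice is close to the original. We make no claim about his running time.

**COROLLARY 10.** *Fix $k\ge3$, $d$ and $\varepsilon\in(0,1)$, and let $V$ be random.*

*(i) If $d<k$, then whp every agreeing $V'$ matches every frequency of $V$ within relative error $(d+1)^{-(1-\varepsilon)n}$.*

*(ii) If $d\ge k$, there is $M$ such that, for large $n$, with probability at least $1-\varepsilon$, every agreeing $V'$ satisfies $|L'-L|\le Mn^{-1/(d-k+1)}(1+|L|)$ for all class pairs and partial tuples.*

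PROOF. For (ii), use the parameters of Section 7.2 for part (b). As $x\to0$, Lemma 8 gives $|s-1|=O(x)$, and (3) finishes the proof.

For (i), use the parameters for part (a). Then $|s-1|=O(\eta)$, so $|L'-L|\le\eta'$ everywhere, with $\eta'=\tilde O(n\eta)$. The empty tuple gives $\pi'_c=e^{\pm\eta'}\pi_c$.

For any one attribute, put $w_t=p'(t|k)/p(t|k)$. Then $p'(t|c)=e^{\pm2\eta'}w_tp(t|c)$. Summing over $t$ gives
$$\sum_t(w_t-1)p(t|c)=O(\eta')\qquad\text{for every }c.$$
Apply Lemma 5(ii) to the first $d$ classes. Whp, for all $n$ attributes, the resulting $d\times d$ matrix has separation at least $n^{-2}$, and hence an inverse of norm $O(n^2)$. So $|w_t-1|=O(n^2\eta')$. The total relative error is a polynomial in $n$ times $(d+1)^{-(1-\varepsilon/2)n}$, as required. □

### 8.2 Tables with finitely many rows

The obstruction is already present for integer counts of polynomial size. Define a *random $N$-row viewset* $\hat V$ as follows. Choose $(P_c)$ uniformly among the positive integer vectors with sum $N$. Then choose each $(N^i_{t,c})_t$ independently and uniformly among those with sum $P_c$. If some $P_c<d$, an event of vanishing probability, choose $\hat V$ arbitrarily.

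**COROLLARY 11.** *Fix $k\ge3$, $d$ and $\varepsilon\in(0,1)$, and let $N\ge n^{12}$. If $d\ge k$, Statement 1(b) holds for $\hat V$. If $d<k$, then whp*
$$\gamma(\hat V)\le O(n^{10}/N)+(d+1)^{-(1-\varepsilon)n}.$$

PROOF. A uniform point of a simplex is given by the spacings of independent uniform cut points $U\in(0,1)$. If the integers $\lceil(P-1)U\rceil$ are distinct, they cut $P$ into a uniform positive composition. Its proportions are within $2/P$ of the spacings. If they are not distinct, resample the composition.

This couples $\hat V$ with a random viewset $V$. Whp all $P_c\ge N/n$, no resampling occurs, and corresponding frequencies differ by $O(n/N)$. By (4), all log-odds then differ by $O(n^4/N)$.

Take $\delta=\max\{n^5/N,\ (d+1)^{-(1-\varepsilon/2)n}\}$, which is at most $n^{-7}$ for large $n$. Every viewset that agrees with $\hat V$ is $\delta$-faithful to $V$, and $|\log\rho(V)-\log\rho(\hat V)|\le\delta$. So (11) gives both upper bounds.

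For the lower bound, separations change by $O(n/N)=o(n^{-1})$. The argument through Lemma 5 therefore applies with a larger $M$. □

## 9. CONCLUSION AND FUTURE WORK

We asked whether an NBC can be sanitized without loss when its users, like its attackers, know only some attributes. For positive viewsets with two classes, it always can. For uniformly random viewsets with a fixed number $k\ge3$ of classes and a fixed domain size, the gain vanishes as attributes are added. It does so exponentially when $d<k$, and at the rate $n^{-1/(d-k+1)}$ otherwise. Domains of size $C\log n$ restore full privacy in the sense of amplification, and that order is necessary.

These results require exact agreement, or agreement away from near-ties. We have not determined the gain when a constant fraction of the predictions may change. Also open are the sharp constant in the logarithmic threshold, the rates under non-uniform laws on viewsets, and the number of label queries needed for Corollary 10.
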